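\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parallel Contests for Concave Objectives:\\ A Poisson Law for Crowdsourced Reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

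\begin{document}
\maketitle

\begin{abstract}
A blockchain treasury needs reviews for $m$ proposals. Reviewers have arbitrary private costs, choose which reviews to write, and report nothing. The treasury only decides how to divide one pooled budget among the finished reviews. For every monotone concave objective of the $m$ quality totals, we give a deterministic anonymous reward scheme that always has pure Nash equilibria. All of them attain a $1/2-\eps$ fraction of the full-information optimum, up to an additive loss of $\eps^{-1}\ln(m/\eps)$ top-quality reviews per proposal. For homogeneous objectives and deterministic schemes there is a converse: $1/2$ cannot be improved, and the best ratio is determined, within a factor of $2$, by the gap between the objective and its concave envelope.

We then determine the additive loss for the least-reviewed proposal. Suppose that a planner could buy $r$ reviews for every proposal. Asymptotically, our equilibria do as well as giving each proposal an independent Poisson number of reviews with mean $r/2$. Every proposal is reviewed once $r\ge(2+o(1))\ln m$, and receives at least $r/2-(1+o(1))\sqrt{r\ln m}$ reviews when $\ln m\ll r\le m^{o(1)}$. Given sufficiently many reviewers, these constants are optimal among deterministic schemes that are symmetric or induce exact potential games. The orders $\ln m$ and $\sqrt{r\ln m}$ are optimal among all deterministic schemes.
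\end{abstract}

\section{Introduction}

Several blockchains let their users vote on which projects to fund, and pay members of the community to review the candidates first. In Cardano's Project Catalyst, for example, one round involved $712$ proposals and $541$ reviewers~\cite{BKLO22}. A conference would assign reviewers to submissions. A treasury cannot, because its reviewers are pseudonymous, their costs are unknown, and their promises cannot be enforced. It can only announce how finished reviews will be rewarded.

Birmpas, Kovalchuk, Lazos and Oliynykov~\cite{BKLO22} modelled this as a family of parallel contests and asked how close self-selection can come to central assignment. They studied proportional rewards. For one proposal and three quality levels, a variant of their mechanism approximates the total quality within a factor of $4$, up to an additive term. For many proposals and binary quality, it covers a third of the optimal number of proposals when given twice the budget. They left open what happens with richer strategy sets, and whether other reward schemes do better.

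The main purpose of central assignment, however, is that \emph{every} submission gets enough reviews. Neither total quality nor fractional coverage expresses this. The objective that does, the number of reviews of the least-reviewed proposal, makes reviews complements. If two proposals are both unreviewed, a review for only one of them adds nothing, so paying agents their marginal contribution to the objective gives them no reason to write it. In this paper we ask which objectives can be crowdsourced by rewards alone, and how much is lost in doing so.

\subsection{Contributions}

We allow any number of proposals and quality levels, and arbitrary private costs over bundles of reviews. All mechanisms are deterministic and see only the submitted reviews. Unlike~\cite{BKLO22}, we do not split the budget equally among the proposals in advance. Both the mechanism and the optimum it is compared to may pool it.

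\begin{itemize}
\item In Section~\ref{sec:concave} we give, for every monotone concave objective, an anonymous budget-feasible mechanism that induces an exact potential game. Every pure equilibrium attains a $1/2-\eps$ fraction of the optimum, once $\eps^{-1}\ln(m/\eps)$ top-quality reviews are added to each proposal. This loss depends neither on the number of agents nor on how many proposals one agent can review. The guarantee extends in expectation to coarse correlated equilibria, and to Bayes--Nash equilibria with independent costs.

\item In Section~\ref{sec:converse} we show that concavity is the right condition. Suppose that a homogeneous objective falls short of its concave envelope by a factor $\gamma$. Then the best ratio of any mechanism, allowing a bounded additive loss, lies between $\max\{2,\gamma\}$ and $2\gamma$.

\item In Section~\ref{sec:egal} we study the least-reviewed proposal, when the optimum gives $r\le m^{o(1)}$ reviews to every proposal and there are sufficiently many agents. Among symmetric or potential mechanisms, the best guarantee is asymptotically the $1/m$-quantile of a Poisson variable with mean $r/2$, and our mechanism attains it. In particular, full coverage has a sharp threshold at $r=2\ln m$ in this class. Arbitrary mechanisms still need $r\ge(1-o(1))\ln m$. The proportional mechanism can leave a proposal unreviewed even when $r=\lfloor (m-1)/2\rfloor$, whatever its budget.
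\end{itemize}

The mechanism evaluates the objective at an \emph{optimistic} number of reviews for each proposal, and subtracts a penalty for the optimism. Agents are paid for reducing this penalty, so a review is rewarded even when it does not yet change the objective. One identity for the penalty gives both budget feasibility and the Poisson rate.

\subsection{Related Work}

Mavronicolas and Spirakis~\cite{MS23} study the existence of pure equilibria in the game of~\cite{BKLO22} with many quality levels, and show that it can fail for proportional rewards. Elkind, Ghosh and Goldberg~\cite{EGG22} study the complexity and efficiency of simultaneous contests with equally shared prizes.

The closest work is that of Anagnostides et al.~\cite{ABL26} on compensation design. For monotone submodular values, binary actions and small costs, they pay relative marginal contributions and obtain a price of anarchy of $2+o(1)$. They also show that no deterministic rule beats $2$, even for additive values. For combinatorial actions without an additive loss, they prove tight logarithmic bounds for randomized rules. Our use of the logarithm of the objective parallels their rule, and the factor $2$ has the same origin as theirs. What is new here is the treatment of complementarities, the converse, and the sharp additive loss. Truthful budget-feasible mechanisms~\cite{Singer10,AGN14,NPS25} address a related procurement problem, but they elicit costs and then select the agents centrally.

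Poisson distributions are known to govern optimal incentives in models without private costs or a budget, such as Gairing's covering games~\cite{Gairing09} and taxation in congestion games~\cite{PG21}. They also govern the approximability of concave coverage~\cite{BFF21}. Our penalty function has a parameter $z$. At $z=0$ it is the harmonic potential used in~\cite{BKLO22}. At $z=1$ it is, up to normalization, the potential of Gairing's rule and of the local search of Filmus and Ward~\cite{FW12}. We let the objective choose $z$ separately for each proposal. The identity behind the analysis is an instance of Chen's equation for the Poisson law~\cite{Chen75}. We pass from deviations to equilibria by the standard smoothness argument~\cite{Rough15,Rough12,Syrg12}, and the layered instance of Section~\ref{sec:egal} is in the spirit of Gairing's lower bound.

\section{Preliminaries}

There are agents $V=\{1,\dots,n\}$, proposals $P=\{1,\dots,m\}$ and a budget $B>0$. We write $\beta=B/m$. Agent $i$ chooses a vector $\vq_i\in\{0,\dots,Q\}^m$ of review qualities, where $0$ means no review. She incurs a private cost $c_i(\vq_i)\in[0,\infty]$, and we assume only that $c_i(\zero)=0$. An \emph{instance} is a profile of cost functions. In~\cite{BKLO22}, the cost is $\sum_j s_{ij}f(q_{ij})$ if this sum is at most a common deadline $T$, and is infinite otherwise. When $Q=1$ we take $f(1)=1$.

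A \emph{mechanism} maps each profile $\vq$ to payments $p_i(\vq)\ge0$, with $p_i(\vq)=0$ if $\vq_i=\zero$, and with $\sum_i p_i(\vq)\le B$. It may depend on $n,m,Q,B$ and the objective, but not on the costs. The utility of agent $i$ is $p_i(\vq)-c_i(\vq_i)$. A mechanism is \emph{anonymous} if it is invariant under renaming agents, and \emph{symmetric} if it is also invariant under renaming proposals. It is a \emph{potential mechanism} if
\[
p_i(\vq)=\Phi(\vq)-\Phi(\zero,\vq_{-i})
\]
for some function $\Phi$. These are exactly the mechanisms whose payments define an exact potential game~\cite{MS96}.

\subsection{Objectives}

The \emph{score} of proposal $j$ is $x_j(\vq)=\sum_i q_{ij}/Q$, its total quality measured in top-quality reviews. An \emph{objective} is a nondecreasing, upper semicontinuous function $W:\R^m_{\ge0}\to\R_{\ge0}$ of the scores that is not identically zero. Concave examples include the total quality $\sum_j x_j$, the geometric mean of the scores, the sum of the $k$ smallest scores, and the \emph{egalitarian} objective $\min_j x_j$.

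\subsection{Equilibria and the Benchmark}

A profile is a \emph{pure Nash equilibrium} if no agent gains by changing her strategy. A distribution over profiles is a \emph{coarse correlated equilibrium} if no agent gains in expectation by switching to a fixed strategy. For \emph{Bayes--Nash equilibria}, the cost functions are drawn independently from finitely supported distributions, and each agent sees only her own. We compare equilibria with a planner who knows the costs and pays exactly them:
\[
\OPT=\max\Big\{W(\vx(\vo)) : \sum_i c_i(\vo_i)\le B\Big\}.
\]
This is at least the benchmark of~\cite{BKLO22}, which may spend only $\beta$ on each proposal.

\subsection{The Poisson Loss}

For $x,z\ge0$, let
\begin{equation}\label{eq:D}
D(x,z)=\sup_{0\le\theta<1}\{\theta z+x\ln(1-\theta)\}=
\begin{cases} z-x-x\ln(z/x), & x<z,\\ 0,& x\ge z,\end{cases}
\end{equation}
where $D(0,z)=z$. This is the exponent in the Chernoff bound $\Pr[\mathrm{Poisson}(z)\le x]\le e^{-D(x,z)}$. It is nonincreasing in $x$ and nondecreasing in $z$. For $\Lambda>0$, let
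\[
\ell_\Lambda(z)=\min\{x\ge0: D(x,z)\le\Lambda\},
\]
the Chernoff estimate of the $e^{-\Lambda}$-quantile. Then $\ell_\Lambda(z)>0$ if and only if $z>\Lambda$. For $0<x<z$ we have $D(x,z)=\int_x^z\ln(z/t)\,dt$, which gives
\begin{equation}\label{eq:Dquad}
\frac{(z-x)^2}{2z}\le D(x,z)\le\frac{(z-x)^2}{2x}.
\end{equation}
Hence $\ell_\Lambda(z)=z-(1+o(1))\sqrt{2\Lambda z}$ as $z/\Lambda\to\infty$.

\subsection{The Tilted Harmonic Mechanism}

For $x,z\ge0$, define
\[
H(x,z)=\int_0^1\frac{1-e^{\theta z}(1-\theta)^x}{\theta}\,d\theta,
\qquad
h(x,z)=\int_0^1e^{\theta z}(1-\theta)^x\,d\theta .
\]
The second integral converges for all $x>-1$. For an integer $x$, $H(x,0)$ is the $x$-th harmonic number. Also $\partial H/\partial z=-h$, the function $H$ increases with $x$, and $h$ decreases with $x$.

Fix a concave objective $W$ and $\eps\in(0,1)$, and let
\[
F(\vx,\vz)=(1-\eps)B\ln W(\vz)+\eps\beta\sum_{j\in P}H(x_j,z_j).
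\]
The \emph{tilted harmonic mechanism} is defined by
\begin{equation}\label{eq:mech}
\Phi(\vq)=\max_{\vz\in\R^m_{\ge0}}F(\vx(\vq),\vz),
\qquad p_i(\vq)=\Phi(\vq)-\Phi(\zero,\vq_{-i}).
\end{equation}
To see that the maximum is attained, note that $h(x,z)\ge1/(x+1)$, so $H$ decreases at least linearly in $z$. Monotonicity and concavity give $W(\vz)\le\max\{1,\|\vz\|_\infty\}W(\one)$. Thus $F(\vx,\cdot)$ tends to $-\infty$ at infinity. It is also upper semicontinuous, finite somewhere, and strictly concave where it is finite. We call its unique maximizer $\vz=\vz(\vq)$ the vector of \emph{optimistic scores}. Note that $W(\vz)>0$.

For the egalitarian objective, all optimistic scores equal the solution $\zeta$ of the single equation $\zeta\sum_jh(x_j,\zeta)=(1-\eps)m/\eps$.

\section{Concave Objectives: Half of the Optimum}\label{sec:concave}

Throughout this section $W$ is concave. Given a profile $\vq$, we write $\vx=\vx(\vq)$ and $\vz=\vz(\vq)$, and we define the \emph{price} of proposal $j$ as
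\[
b_j=\eps\beta\,h(x_j,z_j).
\]

\subsection{Existence of Pure Nash Equilibria}

We first need to know that the payments fit in the budget. We begin with three properties of $H$.

\begin{lemma}\label{lem:H}
Let $x,z\ge0$ and $d\in[0,1]$.
\begin{enumerate}
\item[(a)] $H(x+d,z)-H(x,z)\ge d\,h(x,z)$.
\item[(b)] If $x>0$ and $d\le x$, then $H(x,z)-H(x-d,z)\le\frac dx\,\big(1+z\,h(x,z)\big)$.
\item[(c)] $e^{D(x,z)}\le1+z\,h(x,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Bernoulli's inequality $(1-\theta)^d\le1-d\theta$. The same inequality gives $(1-\theta)^{-d}\le1+d\theta/(1-\theta)$, so the difference in (b) is at most $d\,h(x-1,z)$. For $x>0$, integration by parts yields
\begin{equation}\label{eq:stein}
x\,h(x-1,z)=1+z\,h(x,z),
\end{equation}
which proves (b). For (c), take any $t\in[0,1)$ and restrict the integral defining $h$ to $[0,t]$:
\[
z\,h(x,z)\ge(1-t)^x(e^{tz}-1)\ge(1-t)^xe^{tz}-1 .
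\]
Now take the supremum over $t$.
\end{proof}

The next lemma relates the prices to the objective, and limits how optimistic $\vz$ can be.

\begin{lemma}\label{lem:foc}
For every profile $\vq$ and every $\vy\in\R^m_{\ge0}$,
\begin{equation}\label{eq:foc}
\ip{\vb}{\vy-\vz}\ge(1-\eps)B\left(\frac{W(\vy)}{W(\vz)}-1\right).
\end{equation}
Moreover, $\ip{\vb}{\vz}\le(1-\eps)B$ and $\sum_je^{D(x_j,z_j)}\le m/\eps$.
\end{lemma}

\begin{proof}
For $t\in(0,1)$ we have $F(\vx,\vz+t(\vy-\vz))\le F(\vx,\vz)$. Since $W$ is concave, this implies
\[
(1-\eps)B\ln\left(1+t\Big(\frac{W(\vy)}{W(\vz)}-1\Big)\right)
\le\eps\beta\sum_j\big[H(x_j,z_j)-H(x_j,z_j+t(y_j-z_j))\big].
\]
Dividing by $t$ and letting $t\to0$ gives \eqref{eq:foc}. Taking $\vy=\zero$ gives $\ip{\vb}{\vz}\le(1-\eps)B$. Finally, by Lemma~\ref{lem:H}(c),
\[
\sum_je^{D(x_j,z_j)}\le m+\frac{\ip{\vb}{\vz}}{\eps\beta}\le\frac m\eps. \qedhere
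\]
\end{proof}

\begin{theorem}\label{thm:exist}
For every concave objective, the tilted harmonic mechanism is anonymous, and its payments are nonnegative and sum to at most $B$. It has a pure Nash equilibrium in every instance.
\end{theorem}

\begin{proof}
The function $\Phi$ depends only on the scores and is nondecreasing in them. This gives anonymity and nonnegativity. For the budget, let $d_{ij}=x_j-x_j(\zero,\vq_{-i})\in[0,1]$ and
\[
R_i=\eps\beta\sum_j\big[H(x_j,z_j)-H(x_j-d_{ij},z_j)\big].
\]
The vector $\vz$ is still available in \eqref{eq:mech} after agent $i$ leaves, so $p_i(\vq)\le R_i$. Since $\sum_id_{ij}\le x_j$, Lemmas~\ref{lem:H}(b) and~\ref{lem:foc} give
\begin{equation}\label{eq:budget}
\sum_iR_i\le\eps\beta\sum_j\big(1+z_jh(x_j,z_j)\big)=\eps B+\ip{\vb}{\vz}\le B.
\end{equation}
Finally, $\Phi(\vq)-\sum_ic_i(\vq_i)$ is an exact potential on the finitely many profiles of finite cost. Any maximizer is a pure Nash equilibrium.
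\end{proof}

\subsection{Approximation Guarantees}

We now show that the optimistic scores of any equilibrium achieve about half of the optimum. The actual scores fall below them with a Poisson tail.

\begin{theorem}\label{thm:main}
For every concave objective and every instance, each pure Nash equilibrium of the tilted harmonic mechanism satisfies
\begin{equation}\label{eq:main}
W(\vz)\ge\frac{1-\eps}{2}\,\OPT
\qquad\text{and}\qquad
\frac1m\sum_{j\in P}e^{D(x_j,z_j)}\le\frac1\eps .
\end{equation}
In particular,
\begin{equation}\label{eq:additive}
W\Big(\vx+\frac{\ln(m/\eps)}{\eps}\,\one\Big)\ge\frac{(1-\eps)^2}{2}\,\OPT .
\end{equation}
The same inequalities hold in expectation at every coarse correlated equilibrium, and at every Bayes--Nash equilibrium with independent costs.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:foc}, the second inequality of \eqref{eq:main} holds at every profile. For the first, consider any two profiles $\vq$ and $\vo$. Let $\vy=\vx(\vo)$ and $d'_{ij}=x_j(\vo_i,\vq_{-i})-x_j(\zero,\vq_{-i})\in[0,1]$. We bound $\Phi(\vo_i,\vq_{-i})$ from below by keeping $\vz=\vz(\vq)$ fixed, removing the reviews $\vq_i$, and then adding the reviews $\vo_i$. By Lemma~\ref{lem:H}(a) and the monotonicity of $h$,
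\begin{equation}\label{eq:dev}
p_i(\vo_i,\vq_{-i})-p_i(\vq)
\ge-R_i+\eps\beta\sum_jd'_{ij}\,h(x_j-d_{ij},z_j)
\ge-R_i+\sum_jb_jd'_{ij}.
\end{equation}
Sum over the agents, and use $\sum_id'_{ij}=y_j$, then \eqref{eq:budget}, then \eqref{eq:foc}:
\begin{equation}\label{eq:smooth}
\sum_i\big[p_i(\vo_i,\vq_{-i})-p_i(\vq)\big]
\ge\ip{\vb}{\vy-\vz}-\eps B
\ge(1-\eps)B\,\frac{W(\vy)}{W(\vz)}-B .
\end{equation}

Let $\vo$ be optimal, and let $\vq$ be drawn from a coarse correlated equilibrium. This includes the case of a pure equilibrium. No agent gains by switching to $\vo_i$, so the left side of \eqref{eq:smooth} has expectation at most $\sum_ic_i(\vo_i)\le B$. Hence $(1-\eps)\,\OPT\cdot\E[1/W(\vz)]\le2$, and Jensen's inequality gives the first inequality of \eqref{eq:main}.

For a Bayes--Nash equilibrium, let $\vq$ be the equilibrium play, and let $\vo$ be optimal for an independent copy $c'$ of the cost profile. An agent with cost $c'_i$ can sample $c'_{-i}$ and play $\vo_i$. The play of the others is independent of her cost, so $\E[p_i(\vo_i,\vq_{-i})-c'_i(\vo_i)]$ is at most her equilibrium utility, and hence at most $\E[p_i(\vq)]$. The left side of \eqref{eq:smooth} again has expectation at most $B$. As $\vy$ and $\vz$ are independent, we get $(1-\eps)\,\E[\OPT]\cdot\E[1/W(\vz)]\le2$ and conclude as before.

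It remains to prove \eqref{eq:additive}. Take $\theta=\eps$ in \eqref{eq:D} and use $\ln(1-\eps)\ge-\eps/(1-\eps)$:
\[
\eps z_j-\frac{\eps}{1-\eps}\,x_j\le D(x_j,z_j)\le\ln(m/\eps).
\]
Thus $(1-\eps)z_j\le x_j+\eps^{-1}\ln(m/\eps)$ for every $j$. By concavity, $W((1-\eps)\vz)\ge(1-\eps)W(\vz)$, and \eqref{eq:additive} follows.
\end{proof}

\begin{remark}\label{rem:aug}
Suppose that the mechanism has budget $\kappa B$ while the planner has $B$. Then the right side of \eqref{eq:smooth} is multiplied by $\kappa$, and the factor $\frac12$ in Theorem~\ref{thm:main} becomes $\frac{\kappa}{\kappa+1}$.
\end{remark}

\subsection{The Case of Overlapping Reviews}

Two reviews may repeat each other, in which case their values should not be added. In this subsection only, let $x_j(\vq)=g_j(\{(i,\vq_i):\vq_i\ne\zero\})$. Here $g_j$ is a known monotone submodular function on sets of agent--strategy pairs, with $g_j(\emptyset)=0$ and value at most $1$ on singletons. This covers, for example, the minimum of $m$ such submodular functions. For $m=1$ and binary actions, the next result is a version of the bound of~\cite{ABL26}, with an additive loss in place of small costs.

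\begin{proposition}
For these scores, Theorem~\ref{thm:exist} holds, except that the mechanism is anonymous only if the $g_j$ are. The guarantees of Theorem~\ref{thm:main} for pure and coarse correlated equilibria hold with denominator $3$ in place of $2$. They hold with denominator $2$ if each agent has at most one nonzero strategy of finite cost.
\end{proposition}

\begin{proof}
Submodularity gives $d_{ij},d'_{ij}\in[0,1]$ and $\sum_id_{ij}\le x_j$, so \eqref{eq:budget} and \eqref{eq:dev} remain valid. Let $d''_{ij}$ be the increase in $g_j$ from adding $(i,\vo_i)$ to all the pairs of $\vq$, with $d''_{ij}=0$ if $\vo_i=\zero$. Then $d'_{ij}\ge d''_{ij}$ and $\sum_id''_{ij}\ge y_j-x_j$. By \eqref{eq:stein} and the monotonicity of $h$,
\[
\ip{\vb}{\vx}\le\eps B+\ip{\vb}{\vz}\le B .
\]
So \eqref{eq:smooth} holds with $-2B$ as its last term, which gives denominator $3$.

Now suppose that each agent has at most one nonzero strategy of finite cost, and sum only over agents with $\vo_i\ne\zero$. For each of them, either $\vq_i=\vo_i$, so that her payment does not change and $d''_{ij}=0$, or $\vq_i=\zero$, so that $R_i=0$. The sum is therefore at least $\ip{\vb}{\vy-\vx}\ge\ip{\vb}{\vy-\vz}-\eps B$, as in \eqref{eq:smooth}.
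\end{proof}

\section{Homogeneous Objectives: Concavity Is Necessary}\label{sec:converse}

We now turn to lower bounds. The two lemmas below are also used in Section~\ref{sec:egal}.

\subsection{What a Mechanism Can Offer to Newcomers}

Call a profile \emph{simple} if each agent writes at most one review and all reviews have quality $Q$. In our lower bounds, every nonzero strategy that is not mentioned has infinite cost. A \emph{price system} is a family of numbers $\pi_j(\vx)\ge0$, for $j\in P$ and $\vx\in\{0,\dots,N\}^m$, such that $\sum_jx_j\pi_j(\vx)\le B$ for every $\vx$. We write $\ve_j$ for the $j$-th unit vector.

\begin{lemma}\label{lem:price}
Let $\pi$ be a price system and let $\lambda_1,\dots,\lambda_m\ge0$. Let $X_1,\dots,X_m$ be independent, where $X_j$ has law $\nu_j$ on $\{0,\dots,L_j\}$, $L_j\le N$, and $\lambda_j\nu_j(l)\le(l+1)\nu_j(l+1)$ for all $l<L_j$. Then every set $\mathcal G$ of positive probability contains a vector $\vx$ with
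\[
\sum_{j:\,x_j<L_j}\lambda_j\,\pi_j(\vx+\ve_j)\le\frac{B}{\Pr[\vX\in\mathcal G]} .
\]
\end{lemma}

\begin{proof}
Conditioning on the other coordinates and shifting the index of summation gives
$\E[\lambda_j\pi_j(\vX+\ve_j);\,X_j<L_j]\le\E[X_j\pi_j(\vX)]$.
The right sides sum to at most $B$. All terms are nonnegative, so the claim follows by conditioning on $\vX\in\mathcal G$.
\end{proof}

\begin{lemma}\label{lem:any}
Every mechanism for $n\ge Nm$ agents has a price system $\pi$ with the following property. For all $\vx\in\{0,\dots,N-1\}^m$ and $\vv\in\R^m_{\ge0}$, there are an instance and a vector $\vw\ge\zero$ such that:
\begin{enumerate}
\item[(a)] the instance has a pure Nash equilibrium with scores $\vx$;
\item[(b)] $\ip{\vw}{\vv}\le\sum_jv_j\pi_j(\vx+\ve_j)$;
\item[(c)] for every integer $\vy\ge\zero$ with $\vx+\vy\le N\one$, the scores $\vx+\vy$ can be obtained at cost at most $\ip{\vw}{\vy}$.
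\end{enumerate}
\end{lemma}

\begin{proof}
Fix disjoint groups $V_1,\dots,V_m$ of $N$ agents each. Identify a set $S\subseteq\bigcup_jV_j$ with the simple profile in which the members of $S\cap V_j$ review $j$. Draw $S$ uniformly among the sets with scores $\vx$. Let $\pi_j(\vx)$ be the expected payment of a uniform member of $S\cap V_j$, or $0$ if $x_j=0$. The budget constraint makes $\pi$ a price system.

Let $w_j(S)$ be the average of $p_i(S\cup\{i\})$ over $i\in V_j\setminus S$. For uniform $S$ and $i$, the set $S\cup\{i\}$ is uniform among those with scores $\vx+\ve_j$, and $i$ is a uniform member of it within $V_j$. Thus $\E[w_j(S)]=\pi_j(\vx+\ve_j)$, and some $S$ satisfies (b) with $\vw=\vw(S)$.

Let each member of $S$ have cost $0$ for her review. Let each $i\in V_j\setminus S$ have cost $p_i(S\cup\{i\})$ for reviewing $j$. Then $S$ is an equilibrium. For (c), add to $S$ the $y_j$ cheapest agents of each $V_j\setminus S$.
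\end{proof}

\subsection{The Best Achievable Ratio}

Let $W$ be a \emph{homogeneous} objective, meaning that $W(t\vx)=tW(\vx)$ for $t\ge0$. It need not be concave. Its \emph{concave envelope} is
\[
\widehat W(\vx)=\inf\big\{\ip{\vw}{\vx}:\ \vw\ge\zero,\ \ip{\vw}{\vy}\ge W(\vy)\text{ for all }\vy\ge\zero\big\}.
\]
The vector $\vw=W(\one)\one$ is admissible, so $\widehat W$ is a concave objective, and $\widehat W\ge W$. Let $\gamma(W)$ be the supremum of $\widehat W(\vv)/W(\vv)$ over strictly positive vectors $\vv$. It equals $1$ when $W$ is concave.

We say that a ratio $\rho$ is \emph{achievable} if there are a constant $C$ and, for every $n$, a mechanism with the following property: every instance has a pure Nash equilibrium, and every pure Nash equilibrium satisfies $\OPT\le\rho\,W(\vx+C\one)$. The constant $C$ may not depend on $n$ or on the costs. Let $\rho(W)$ be the infimum of the achievable ratios.

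\begin{theorem}\label{thm:converse}
Every homogeneous objective satisfies $\max\{2,\gamma(W)\}\le\rho(W)\le2\gamma(W)$. In particular, $\rho(W)=2$ for every homogeneous concave objective.
\end{theorem}

\begin{proof}
For the upper bound, run the tilted harmonic mechanism for $\widehat W$, apply \eqref{eq:additive}, and let $\eps\to0$.

For the lower bound, suppose that $\rho$ is achievable with constant $C$. Fix a strictly positive $\vv$ and $\delta\in(0,\frac12)$. Let $t$ be large, and take $N=\lceil(2+1/\delta)\,t\|\vv\|_1\rceil$ and $n=Nm$. Let $X_j$ be uniform on the integers in $[tv_j,(1+\delta)tv_j]$, and let $L_j$ be the largest of them. These laws satisfy the hypothesis of Lemma~\ref{lem:price} with $\lambda_j=tv_j$.

For large $t$, we have $\delta t\vv\ge\max\{1,C\}\one$, and with probability at least $1-\delta$ we have $X_j<L_j$ for all $j$. Lemmas~\ref{lem:price} and~\ref{lem:any} therefore give an instance, equilibrium scores $\vx$ and a vector $\vw$ with
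\[
t\vv\le\vx\le(1+\delta)t\vv,\qquad t\ip{\vw}{\vv}\le\frac B{1-\delta}.
\]
In particular, $W(\vx+C\one)\le(1+2\delta)\,tW(\vv)$. We bound $\OPT$ in two ways, using Lemma~\ref{lem:any}(c).

First, the planner can add $\lfloor(1-\delta)t\vv\rfloor$ to $\vx$. Hence $\OPT\ge(2-2\delta)\,tW(\vv)$.

Second, let $\vw'=\vw+\frac{\delta B}{t\|\vv\|_1}\one$, so that $t\ip{\vw'}{\vv}\le B/(1-2\delta)$. Let $\vy\ge\zero$ maximize $W$ subject to $\ip{\vw'}{\vy}\le B$. By homogeneity, the vector $(W(\vy)/B)\,\vw'$ is admissible in the definition of $\widehat W$. Hence $t\widehat W(\vv)\le W(\vy)/(1-2\delta)$. Each $y_j$ is at most $t\|\vv\|_1/\delta$, so the planner can obtain $\vx+\lfloor\vy\rfloor$, which is at least $\vy$. Thus $\OPT\ge(1-2\delta)\,t\widehat W(\vv)$.

Letting $\delta\to0$ gives $\rho\ge2$ and $\rho\ge\widehat W(\vv)/W(\vv)$.
\end{proof}

For example, the objective $\max_jx_j$ has $\gamma=m$. A treasury that only wants one thoroughly reviewed proposal must therefore lose a factor of $m$.

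\section{Every Proposal: The Egalitarian Objective}\label{sec:egal}

In this section $W(\vx)=\min_jx_j$. We start by noting that the proportional mechanism of~\cite{BKLO22} does poorly here. For $Q=1$ and budget $\kappa B$, it pays $\kappa\beta/x_j$ for each review of proposal $j$.

\begin{proposition}
Let $m\ge3$, $\kappa\ge1$ and $r=\lfloor(m-1)/2\rfloor$. There is an instance in the model of~\cite{BKLO22} with $\OPT\ge r$ in which the proportional mechanism with budget $\kappa B$ has a pure Nash equilibrium with an unreviewed proposal.
\end{proposition}

\begin{proof}
Let $T=\beta/r$ and $\eta=T/m$. Each proposal $j\ge2$ has $r$ dedicated agents, who need time $\eta$ for it and $2T$ for any other. There are also $r$ experts, who need time $T$ for proposal $1$ and $\eta$ for any other. Assigning the experts to proposal $1$ gives $r$ reviews everywhere, at cost at most $\beta$ per proposal.

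Now let the dedicated agents review their proposals, and let the experts review all of $2,\dots,m$. Every review earns $\kappa\beta/(2r)>\eta$. An expert has utility at least $\kappa\beta-(m-1)\eta$. Reviewing proposal $1$ would take all her time and give her only $\kappa\beta-T$.
\end{proof}

\subsection{Egalitarian Guarantees}

\begin{theorem}\label{thm:egal}
Suppose that $\OPT\ge r$, and let $\mu=(1-\eps)r/2$. At every pure Nash equilibrium of the tilted harmonic mechanism, and for every $t\ge0$,
\[
|\{j\in P:x_j\le t\}|\le\frac m\eps\,e^{-D(t,\mu)} .
\]
In particular, $\min_jx_j\ge\ell_{\ln(m/\eps)}(\mu)$, and at most $(m/\eps)e^{-\mu}$ proposals are unreviewed.
\end{theorem}

\begin{proof}
By the first inequality of \eqref{eq:main}, $z_j\ge\mu$ for every $j$. So each $j$ with $x_j\le t$ contributes at least $e^{D(t,\mu)}$ to the sum in the second inequality. For the last two claims, take $t=\min_jx_j$ and $t=0$.
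\end{proof}

\subsection{Matching Lower Bounds}

Although pure equilibria involve no randomness, the Poisson loss cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $0\le a\le k$ be integers, let $\lambda=k+1$, and suppose that
\begin{equation}\label{eq:cond}
D(a,\lambda)\le\ln m-6\ln\lambda-6\qquad\text{and}\qquad n\ge4\lambda m .
\end{equation}
In each of the following cases there is an instance, with the stated property, that has a pure Nash equilibrium with $\min_jx_j\le a$.
\begin{enumerate}
\item[(i)] For every mechanism: $\OPT\ge k+a$.
\item[(ii)] For every symmetric mechanism and every potential mechanism: $\OPT\ge2k$.
\item[(iii)] For $Q=1$, every deadline $T\le\beta/k$, and every potential mechanism with any budget: the instance belongs to the model of~\cite{BKLO22}, and $k$ reviews can be bought for every proposal at cost at most $\beta$ per proposal.
\end{enumerate}
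\end{theorem}

\begin{proof}
We first construct a set of score vectors whose histograms have a Poisson lower tail. We then turn one of them into an equilibrium.

\paragraph{Good score vectors.}
Let $\omega(l)=e^{-\lambda}\lambda^l/l!$. Let $\nu$ be the law on $\{a,\dots,3\lambda\}$ with $\nu(l)$ proportional to $\omega(\min\{l,\lambda\})$. It is nondecreasing on its support and constant from $\lambda$ to $3\lambda$, and
\begin{equation}\label{eq:nu}
\lambda\nu(l)\le(l+1)\nu(l+1)\qquad\text{for all }l<3\lambda .
\end{equation}
The normalizing constant is at most $1+2\lambda\le3\lambda$. We also have $\omega(a)\ge e^{-D(a,\lambda)}/(e\sqrt\lambda)$. This is immediate for $a=0$, and otherwise follows from $a!\le e\sqrt a\,(a/e)^a$. So \eqref{eq:cond} gives $m\nu(l)\ge e^5\lambda^4/3\ge48\lambda^4$ throughout the support.

For $\vx\in\{a,\dots,3\lambda\}^m$, let $m_l$ be the number of proposals with score $l$. Call $\vx$ \emph{good} if
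\[
|m_l-m\nu(l)|\le\frac{m\nu(l)}{2\lambda}\qquad\text{for all }a\le l\le3\lambda .
\]
A good vector has minimum $a$. If the coordinates are drawn independently from $\nu$, Chebyshev's inequality shows that each condition fails with probability at most $4\lambda^2/(48\lambda^4)$. There are at most $4\lambda$ conditions, so the vector is good with probability at least $1-1/(3\lambda)$.

Call a proposal \emph{full} if its score is $3\lambda$, and take $N=4\lambda$. By \eqref{eq:nu} and Lemma~\ref{lem:price}, every price system has a good vector $\vx$ with
\begin{equation}\label{eq:cheap}
k\sum_{j\text{ not full}}\pi_j(\vx+\ve_j)\le\frac{kB}{\lambda-1/3}\le\Big(1-\frac1{2\lambda}\Big)B .
\end{equation}

\paragraph{Case 1: arbitrary mechanisms.}
Take the price system of Lemma~\ref{lem:any} and a good $\vx$ satisfying \eqref{eq:cheap}. Apply that lemma with $\vv=\vy$, where $y_j=0$ if $j$ is full and $y_j=k$ otherwise. The scores $\vx+\vy$ cost at most $B$, and each is at least $k+a$. This proves (i).

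\paragraph{Reassigning the reviewers.}
For the other cases, the planner also moves the agents who already write reviews. Let $\vx$ be good and let $a\le l<3\lambda$. By \eqref{eq:nu},
\[
(l+1)\,m_{l+1}\ge\Big(1-\frac1{2\lambda}\Big)\lambda\,m\nu(l)
\ge k\Big(1+\frac1{2\lambda}\Big)m\nu(l)\ge k\,m_l .
\]
Since $\nu(3\lambda)=\nu(3\lambda-1)$, the same calculation gives $(3\lambda-2k)\,m_{3\lambda}\ge\lambda m_{3\lambda}\ge k\,m_{3\lambda-1}$.

Consider a simple profile with scores $\vx$, in which agent $i$ reviews $j(i)$. Keep $2k$ reviewers on each full proposal. By the two inequalities above, for each $l$ the remaining reviewers of proposals with score $l+1$ suffice to supply $k$ agents to each proposal with score $l$. So we can give each reviewer $i$ a \emph{target} $j'(i)$ such that:
\begin{itemize}
\item either $j'(i)=j(i)$, or $x_{j'(i)}=x_{j(i)}-1$;
\item every proposal is the target of at least $k$ reviewers, and of at least $2k$ if it is full.
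\end{itemize}
If $i$ alone moves to her target, the scores of $j(i)$ and $j'(i)$ are exchanged. The new score vector is thus a permutation of $\vx$.

\paragraph{Case 2: symmetric mechanisms.}
Let $\pi_j(\vx)$ be the payment for a review of $j$ in a simple profile with scores $\vx$, or $0$ if $x_j=0$. This is well defined by anonymity, and it is a price system. Take a good $\vx$ satisfying \eqref{eq:cheap}, and a simple profile with these scores. Let each of its reviewers have cost $0$ for one review of either $j(i)$ or $j'(i)$. For each proposal $j$ that is not full, take $k$ further agents who can review only $j$, at cost $\pi_j(\vx+\ve_j)$. This uses at most $4\lambda m$ agents.

By symmetry, a reviewer who moves to her target is paid exactly as before. The further agents gain nothing by entering. So the profile is an equilibrium. The planner sends every reviewer to her target and hires all the further agents. This gives at least $2k$ reviews to every proposal and, by \eqref{eq:cheap}, costs at most $B$.

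\paragraph{Case 3: potential mechanisms.}
Let $\Phi$ be the function defining the mechanism, which need not be symmetric. Fix $\sigma>0$. For a simple profile $S$, let $|S|$ be its number of reviews, and define
\[
\Psi(\vx)=\max\big\{\Phi(S)-\sigma|S| :\ S\text{ is simple, and }\vx(S)\text{ is at most some permutation of }\vx\big\}.
\]
This function is symmetric and nondecreasing. Let $\pi_j(\vx)=\Psi(\vx)-\Psi(\vx-\ve_j)$, or $0$ if $x_j=0$.

We check that $\pi$ is a price system. After permuting $\vx$, we may assume that a maximizer $S$ satisfies $\vx(S)\le\vx$. If $x_j(S)<x_j$, then $\pi_j(\vx)=0$. Otherwise $j$ has $x_j$ reviewers in $S$. Removing any one of them, say $i$, shows that $\Psi(\vx-\ve_j)\ge\Psi(\vx)-p_i(S)+\sigma$, so $\pi_j(\vx)\le p_i(S)$. Hence $\sum_jx_j\pi_j(\vx)\le\sum_ip_i(S)\le B$.

Take a good $\vx$ satisfying \eqref{eq:cheap}. Both properties are preserved under permutations, so we may again assume that a maximizer $S$ has $\vx(S)\le\vx$. Add agents to $S$ to form a simple profile $S^+$ with scores exactly $\vx$, and choose targets for $S^+$. Let each reviewer in $S^+$ have cost $\sigma$ for one review of either $j(i)$ or $j'(i)$. For each proposal $j$ that is not full, take $k$ further agents who can review only $j$, at cost $\sigma+\pi_j(\vx+\ve_j)$.

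We claim that $S$ is an equilibrium. Suppose that a reviewer $i$ of $S^+$ deviates from $S$. The new scores are at most $\vx$, or at most its permutation $\vx-\ve_{j(i)}+\ve_{j'(i)}$. Her gain equals the change in $\Phi-\sigma|\cdot|$, which is not positive by the choice of $S$. A further agent who enters at $j$ is paid at most $\Psi(\vx+\ve_j)-\Psi(\vx)+\sigma$, which is her cost. This proves the claim, and $\min_jx_j(S)\le a$.

The planner can buy exactly $2k$ reviews for every proposal at cost at most $2km\sigma+(1-\frac1{2\lambda})B$. Choosing $\sigma=B/(4\lambda km)$ completes the proof of (ii).

For (iii), take $\sigma=T$, start from any good vector, and omit the further agents. Neither the price system nor \eqref{eq:cheap} is then needed, so the budget of the mechanism plays no role. The costs are realized by setting $s_{ij}=T$ when $i$ is a reviewer in $S^+$ and $j\in\{j(i),j'(i)\}$, and $s_{ij}=2T$ otherwise. Buying $k$ reviews for each proposal costs $kT\le\beta$ per proposal.
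\end{proof}

\begin{remark}
Cases 1 and 2 use volunteers, whose reviews have cost $0$. Case 3 does not. For $Q=1$, its instance for (ii) differs from the model of~\cite{BKLO22} only in that each agent has her own deadline.
\end{remark}

\subsection{The Threshold for Full Coverage}

Let $G(r)$ be the \emph{guarantee} of a mechanism: the least value of $\min_jx_j$ over all pure Nash equilibria of all instances with $\OPT\ge r$. It is nondecreasing in $r$.

\begin{corollary}\label{cor:sharp}
Let $6/\ln m\le\delta\le1/8$, let $r$ be an integer with $1\le r\le m^\delta-1$, and let $n\ge4(r+1)m$.
\begin{enumerate}
\item[(a)] The tilted harmonic mechanism with $\eps=m^{-\delta}$ has $G(r)\ge\ell_{(1+\delta)\ln m}\big(\frac{r-1}2\big)$.
\item[(b)] Every symmetric or potential mechanism has $G(r)\le\big\lceil\ell_{(1-7\delta)\ln m}\big(\frac r2+2\big)\big\rceil$.
\item[(c)] Every mechanism has $G(r)=0$ if $r+1\le(1-7\delta)\ln m$, and $G(r)\le\frac r2-\frac1{16}\sqrt{r\ln m}$ if $r\ge\ln m$.
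\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:egal}, since $\eps r\le1$. For the other parts, let $\Lambda=(1-7\delta)\ln m$, and note that $\Lambda\ge\frac18\ln m\ge6$. For $k\le r$ we have $6\ln(k+1)+6\le7\delta\ln m$. So \eqref{eq:cond} holds whenever $D(a,k+1)\le\Lambda$.

For (b), apply Theorem~\ref{thm:lower}(ii) with $k=\lceil r/2\rceil$ and $a=\lceil\ell_\Lambda(k+1)\rceil$. Here $a\le k$ because $D(k,k+1)\le1\le\Lambda$.

For the first claim of (c), apply Theorem~\ref{thm:lower}(i) with $k=r$ and $a=0$. For the second, let $t=\frac1{16}\sqrt{r\ln m}$, $a=\lfloor r/2-t\rfloor$ and $k=r-a$. Since $r\ge\ln m\ge48$, we have $r/4\le a\le k$. By \eqref{eq:Dquad},
\[
D(a,k+1)\le\frac{2(2t+3)^2}{r}\le\frac{16t^2+36}{r}\le\frac{\ln m}{16}+1\le\Lambda,
\]
so Theorem~\ref{thm:lower}(i) applies again.
\end{proof}

Let $m\to\infty$ and take $\delta=1/\sqrt{\ln m}$. Recall that $\ell_\Lambda(z)>0$ exactly when $z>\Lambda$. So (a) and (b) place the threshold for full coverage at
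\[
r=(2+o(1))\ln m
\]
for symmetric or potential mechanisms. If instead $\ln m\ll r\le m^{o(1)}$, choose $\delta\to0$ with $m^\delta\ge r+1$. The mechanism then needs only this upper bound on $r$. By \eqref{eq:Dquad}, both (a) and (b) become
\[
\frac r2-(1+o(1))\sqrt{r\ln m}.
\]

Finally, consider the costs and the benchmark of~\cite{BKLO22}. By Remark~\ref{rem:aug}, a pooled budget of $\kappa B$ gives full coverage once $r\ge(1+1/\kappa+o(1))\ln m$. By Theorem~\ref{thm:lower}(iii), potential mechanisms need $r\ge(1-o(1))\ln m$ with any budget. These two bounds meet as $\kappa\to\infty$.

\section{Conclusion and Future Directions}

Rewards for finished reviews suffice to attain about half of the optimum for every concave objective, up to a logarithmic number of reviews per proposal. For the least-reviewed proposal, this loss follows the Poisson lower tail.

Several questions remain. For mechanisms that are neither symmetric nor potential mechanisms, we only locate the full-coverage threshold between $\ln m$ and $2\ln m$. The same gap is open for potential mechanisms when all agents share one deadline and the budget is not augmented. Our lower bounds do not cover randomized mechanisms whose coins are announced before the agents move. Lastly, we have assumed that each agent uses one pseudonym. It would be valuable to know whether the same guarantees, together with the existence of pure equilibria, are possible when agents can create several.

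\end{document}
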